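\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Stable Tuners for Nonlinear Regression\\ Require Overparameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-order tuners remain stable under arbitrary time-varying regressors when the loss is smooth and convex, and they use only two states per parameter. Nonlinear regression leads to nonconvex losses. The classical way to recover stability is to overparameterize, so that a polynomial model of degree $d$ in $N$ parameters becomes a linear model in $D=\binom{N+d}{d}-1$ parameters. We prove that this cost cannot be avoided. Every continuous certainty-equivalence tuner with square-summable prediction errors has at least $(1-O(d/N))D$ states, and a continuous tuner of any other form needs at least half as many. No Lyapunov function, gradient structure or boundedness is assumed. For general smooth models with five or more parameters, and for convexly parameterized ones with six or more, no finite number of states is enough. At a fixed error tolerance, we show that switching among linearized models is essentially optimal. Finally, for digital tuners, which may be discontinuous, we show that fewer than $c_dN^d$ bits of memory lead to exponentially many errors of constant size.
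\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{quare} summability of the normalized prediction error, for every regressor sequence, is the estimator property on which much of adaptive control rests \cite{GS}. It is valuable because it needs no excitation. For a linear regression the gradient algorithm provides it with one state per parameter. In many physical and learning models, however, the parameter $\theta\in\R^N$ enters through a nonlinear map $\psi(\theta)\in\R^D$, with $D$ much larger than $N$. One may then estimate the $D$ entries of $\psi(\theta)$ as if they were unrelated. The drawbacks of this overparameterization are well documented \cite{Ortega}, and a long line of work has tried to remove it. This paper determines how far that is possible.

High-order Tuners (HT) originate in \cite{Morse}. A discrete-time HT with $2N$ states was analyzed for linear regression in \cite{Gaudio}. Moreu and Annaswamy \cite{MA} extended its stability to smooth convex losses, and named nonlinear regression and nonconvex losses as the next goal. Existing designs in that direction use additional structure, such as convex or concave parameterizations with a min-max correction \cite{ASL}, monotone parameterizations \cite{Tyukin07,BS}, or excitation together with a search over the parameter set \cite{Tyukin13}. The estimator in \cite{Ortega} adjusts only $N$ parameters, but it propagates a $D\times D$ filtered regressor matrix. We know of no earlier lower bound on the number of states that a stable tuner must have for these models.

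The closest lower bounds come from learning theory. Garg, Raz and Tal \cite{GRT} prove that learning from polynomial equations over the field with two elements takes either a large memory or exponentially many samples. Over that field linear equations are already hard, whereas real linear equations are handled by the gradient algorithm. For real linear regression with Gaussian regressors, limited memory costs only a logarithmic factor in the accuracy \cite{SSV,OpenAI}. Bounds for deterministic prediction from a finite list of experts are given in \cite{WZZ}. All of these results count bits. Topological bounds on the number of real variables in a continuous encoding are classical in approximation theory \cite{DHM}. They do not directly apply here, since a tuner need not reconstruct its data and may make any finite number of large errors.

Our main result, Theorem \ref{thm:main}, shows that a continuous tuner can be driven along one fixed state trajectory, with an error at every step, for most values of the true parameter. At each step the tuner rules out only about as many parameters as fit near one affine subspace, whose dimension is set by the number of states. We deduce that polynomial models require nearly full overparameterization (Theorem \ref{thm:poly}), and that general smooth or convex parameterizations admit no stable tuner of finite order (Theorem \ref{thm:smooth} and Corollary \ref{cor:convex}). Theorem \ref{thm:converse} provides a converse. Theorem \ref{thm:digital} shows, by a different argument, that discontinuous logic in a digital implementation does not remove the obstruction.

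Section \ref{sec:prelim} contains the definitions and the problem statement. Continuous tuners are treated in Section \ref{sec:cont} and digital tuners in Section \ref{sec:dig}. Section \ref{sec:num} evaluates the bounds on examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

Let $\Theta=[-1,1]^N$, and let $|E|$ denote Lebesgue measure on a cube, normalized to total mass one. Norms are Euclidean unless indicated. An \emph{$r$-flat} is an affine subspace of dimension at most $r$.

\begin{definition}
Let $\psi:\Theta\to\R^D$ be continuous and let $\mu$ be a Borel probability measure on $\Theta$. Define
\[
\omega_r(\psi,\delta)=\sup_{A}\ \mu\{\theta:\dist(\psi(\theta),A)\le\delta\},
\]
where $A$ ranges over the $r$-flats. Let $\nu_r(\psi,\delta)$ be the least number of $r$-flats whose closed $\delta$-neighborhoods cover $\psi(\Theta)$.
\end{definition}

The numbers $\nu_r$ are an affine version of the library sizes in Temlyakov's nonlinear widths \cite{Tem}. Besides Brouwer's fixed point theorem, we use the following known results.
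\begin{enumerate}
\item[(P1)] \emph{Local lemma} \cite{EL}. Consider finitely many events, each determined by some of a family of independent variables. If each event has probability at most $1/(4K)$ and shares variables with at most $K$ others, $K\ge1$, then with positive probability none occurs.
\item[(P2)] \emph{Frankl--R\"odl theorem} \cite{FR}, see also \cite[Theorem 2]{KL}. There is $c>0$ such that, if $4$ divides $M$, a subset of $\{\pm1\}^M$ with no two orthogonal vectors has at most $(2-c)^M$ elements.
\item[(P3)] \emph{Convex concentration} \cite[Theorem 6.10]{BLM}. If $u$ has independent entries in $[-1,1]$, and $g$ is $K$-Lipschitz on the cube and convex in each entry, then $\Pr(g(u)>\E g(u)+\lambda)\le e^{-\lambda^2/(8K^2)}$ for $\lambda>0$.
\item[(P4)] \emph{Gaussian norms} \cite{BLM}. For a standard Gaussian $g\in\R^M$ and $0<\eta<1$, the events $\|g\|^2>(1+\eta)M$ and $\|g\|^2<(1-\eta)M$ each have probability at most $e^{-\eta^2M/8}$.
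\end{enumerate}

\subsection{Problem Statement}

We consider the noise-free regression
\begin{equation}\label{eq:model}
y_k=\phi_k^T\psi(\theta^*),\qquad \theta^*\in\Theta,\qquad \|\phi_k\|\le1,
\end{equation}
where $\psi$ is known and the regressors $\phi_k$ are otherwise arbitrary. The bound on $\phi_k$ means that normalization has already been carried out. The loss $L_k(\theta)=\frac12(\phi_k^T\psi(\theta)-y_k)^2$ vanishes at $\theta^*$ for every $k$, but is in general nonconvex.

\begin{definition}
A \emph{tuner with $m\ge1$ states} consists of an initial state $z_0\in\R^m$ and maps
\begin{equation}\label{eq:tuner}
\hat y_k=h_k(z_k,\phi_k),\qquad z_{k+1}=F_k(z_k,\phi_k,y_k)\in\R^m.
\end{equation}
It is \emph{continuous} if, for each fixed $k$ and $z$, these maps are continuous in the data $(\phi,y)$. It is a \emph{certainty-equivalence} (CE) tuner if $h_k(z,\phi)=\phi^Tw_k(z)$ for some maps $w_k$. It is \emph{stable} if the errors $e_k=\hat y_k-y_k$ satisfy $\sum_ke_k^2<\infty$ for every $\theta^*$ and every regressor sequence.
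\end{definition}

The dependence on $k$ and $z$ is unrestricted, and the state may be unbounded. Every estimator that predicts $\phi_k^T\psi(\theta_k)$ from an estimate $\theta_k$ is a CE tuner. For smooth $\psi$ defined on $\R^N$, this includes the HT of \cite{MA}, with any gains and any positive continuous normalizing signal. Our problem is to find the least $m$ for which a stable tuner exists.

\begin{remark}
The guarantee in \cite{MA} is stated for the a posteriori loss $L_k(\theta_{k+1})$. By itself this loss can be made zero by fitting the latest measurement. When $\psi$ is Lipschitz and $\theta_{k+1}-\theta_k\in\ell_2$, as is usually required in adaptive control, its summability is equivalent to $e_k\in\ell_2$. Also, the input $u_k=-\hat y_k$ in the plant $x_{k+1}=\phi_k^T\psi(\theta^*)+u_k$ gives $x_{k+1}=-e_k$, so our bounds apply to regulation errors as well.
\end{remark}

\section{Continuous Tuners}\label{sec:cont}

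\subsection{The Overparameterized Tuner}

The standard solution \cite{GS} is the CE tuner
\begin{equation}\label{eq:lift}
\hat y_k=\phi_k^Tw_k,\qquad w_{k+1}=w_k-e_k\phi_k,\qquad w_0=0.
\end{equation}
The function $V_k=\|w_k-\psi(\theta^*)\|^2$ satisfies $V_{k+1}-V_k\le-e_k^2$. Thus $D$ states always suffice.

\subsection{A Lower Bound for General Models}

In the next theorem the known map $\psi$, and its dimension, may change with $k$.

\begin{theorem}\label{thm:main}
For each $r$ there is a constant $C_r$ with the following property. Consider a continuous tuner with $m$ states for $y_k=\phi_k^T\psi_k(\theta^*)$. Put $r=m$ for a CE tuner and $r=2m$ otherwise. For every $\mu$, every horizon $T\le\infty$ and all $\epsilon_k>0$, there are a state trajectory $(z_k)$ and a set $S\subset\Theta$ with
\begin{equation}\label{eq:main}
\mu(S)\ge1-C_r\sum_{k<T}\omega_r\bigl(\psi_k,2(r+1)\epsilon_k\bigr)
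\end{equation}
such that, for each $\theta^*\in S$, some regressor sequence produces this trajectory and gives $|e_k|\ge\epsilon_k$ for all $k<T$.
\end{theorem}

Fix a time and a current state, and write $h(\phi)$ and $F(\phi,y)$ for the maps in \eqref{eq:tuner}. For $\epsilon>0$ and a candidate next state $z$, define
\begin{equation}\label{eq:B}
B(z)=\bigl\{\theta\in\Theta:\ \text{no }\|\phi\|\le1\text{ satisfies both }F(\phi,\phi^T\psi(\theta))=z\text{ and }|h(\phi)-\phi^T\psi(\theta)|\ge\epsilon\bigr\}.
\end{equation}
These are the parameters that are ruled out when an error of size at least $\epsilon$ leads to $z$.

\begin{lemma}\label{lem:step}
Let $h$ and $F$ be continuous. Suppose that $r=2m$, or that $r=m$ and $h$ is linear. Then some $z\in\R^m$ satisfies $\mu(B(z))\le C_r\,\omega_r(\psi,2(r+1)\epsilon)$.
\end{lemma}

\begin{proof}
Put $\delta=2(r+1)\epsilon$ and $\omega=\omega_r(\psi,\delta)$. Suppose that $\mu(B(z))>C_r\omega$ for all $z$, with $C_r$ as in Step 1. We will construct data that lead to a state $z$ and yet are consistent with a point of $B(z)$. Let $Q=[-L,L]^m$ contain all values $F(\phi,\phi^T\psi(\theta))$. We first take $r=2m$, and write the points of $Z=Q\times Q\subset\R^r$ as $\zeta=(z^+,z^-)$.

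\emph{Step 1: two covers of $Z$.} Let $\rho>0$ with $L/\rho$ an integer. Let $I^+$ and $I^-$ be disjoint copies of the grid $Z\cap\rho\mathbb Z^r$, and give each index $a$ a weight $t_a\in[0,\rho^2]$. For $a\in I^\pm$, let the cell $Z_a$ consist of the points $\zeta\in Z$ at which $a$ minimizes $\|\zeta-a\|^2+t_a$ over $I^\pm$. The cells are closed, and each family covers $Z$. The cell $Z_a$ lies within distance $\rho\sqrt{1+r/4}$ of $a$. Hence it meets at most $\Delta$ cells, itself included, where $\Delta$ depends only on $r$. Set $C_r=4(r+2)^22^\Delta$.

Let $J(\zeta)=\{a:\zeta\in Z_a\}$, and suppose that this set has $j$ elements. Choose one reference index $a$ in it from each family. Every other index $b\in J(\zeta)$ of that family gives an equation
\[
2(b-a)^T\zeta=\|b\|^2-\|a\|^2+t_b-t_a.
\]
The $j-2$ right sides form a surjective affine function of the weights, while the left sides lie in a subspace of dimension at most $r$. There are finitely many such systems. For almost every choice of weights, therefore,
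\begin{equation}\label{eq:mult}
\#J(\zeta)\le r+2\qquad\text{for all }\zeta\in Z.
\end{equation}

\emph{Step 2: parameters ruled out on a whole cell.} The set $\{(z,\theta):\theta\in B(z)\}$ is open in $\R^m\times\Theta$, because its complement is the projection of a closed set along the compact ball of regressors. Each $B(z)$ contains a compact set of measure greater than $C_r\omega$, and this set remains in $B(z')$ for all $z'$ near $z$. Apply the Lebesgue number lemma on $Q$. For small $\rho$ we obtain compact sets $K_a$ with
\begin{equation}\label{eq:K}
\mu(K_a)>C_r\omega,\qquad K_a\subset B(z^\pm)\quad\text{whenever }a\in I^\pm\text{ and }\zeta\in Z_a.
\end{equation}

\emph{Step 3: general position.} Draw $\theta_a$ independently from $\mu$ conditioned on $K_a$, and put $x_a=\psi(\theta_a)$. For each set $J$ of the form $J(\zeta)$ and each $a\in J\cap I^+$, consider the event
\begin{equation}\label{eq:bad}
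\dist\bigl(x_a,\operatorname{aff}\{x_b:b\in J,\ b\ne a\}\bigr)\le\delta.
\end{equation}
By \eqref{eq:mult} the affine hull is an $r$-flat. Conditioning on the other points shows that the event has probability at most $\omega/\mu(K_a)\le1/C_r$. Each variable occurs in at most $(r+1)2^\Delta$ events, and each event involves at most $r+2$ variables. By (P1) we can fix the $\theta_a$ so that none of the events \eqref{eq:bad} occurs.

\emph{Step 4: continuous data.} Let $\Gamma(\zeta)$ be the convex set of pairs $(\phi,y)$ with $\|\phi\|\le1$ and
\begin{equation}\label{eq:interp}
\phi^Tx_a=y\pm\epsilon\qquad\text{for all }a\in J(\zeta)\cap I^\pm.
\end{equation}
This set is nonempty. Indeed, by Step 3, each $a\in J(\zeta)\cap I^+$ has an affine function $g_a$ with $\|\nabla g_a\|\le1/\delta$ that equals $1$ at $x_a$ and $0$ at the other points indexed by $J(\zeta)$. Write
\[
2\epsilon\sum_{a\in J(\zeta)\cap I^+}g_a(x)=\phi^Tx-y+\epsilon.
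\]
The sum has at most $r+1$ terms, so $\|\phi\|\le1$, and \eqref{eq:interp} holds.

Since the cells are closed, $J(\zeta')\subset J(\zeta)$ for $\zeta'$ near $\zeta$, and then $\Gamma(\zeta)\subset\Gamma(\zeta')$. Combining locally constant choices with a partition of unity gives a continuous map $\zeta\mapsto(\phi(\zeta),y(\zeta))\in\Gamma(\zeta)$.

\emph{Step 5: a fixed point.} By \eqref{eq:interp} and the choice of $Q$, the continuous map
\[
\zeta\mapsto\bigl(F(\phi(\zeta),y(\zeta)+\epsilon),\ F(\phi(\zeta),y(\zeta)-\epsilon)\bigr)
\]
sends $Z$ into itself. Let $\zeta=(z^+,z^-)$ be a fixed point, with data $(\phi,y)$. For at least one sign, $|h(\phi)-(y\pm\epsilon)|\ge\epsilon$. Take $a\in J(\zeta)\cap I^\pm$ for that sign. Then $F(\phi,\phi^T\psi(\theta_a))=z^\pm$ and the error is at least $\epsilon$, so $\theta_a\notin B(z^\pm)$. This contradicts \eqref{eq:K}.

Finally, let $r=m$ and $h(\phi)=\phi^Tw$. Take $Z=Q$ and $\zeta=z^+$. Replace $I^-$ by a single index, with cell $Z$ and nonrandom point $w$. Step 1 gives at most $r+1$ cells of $I^+$ through any point, so \eqref{eq:mult} still holds. Step 2 is needed only for $I^+$, and Steps 3 and 4 are unchanged. Now \eqref{eq:interp} gives $h(\phi)=y-\epsilon$. A fixed point of $z\mapsto F(\phi(z),y(z)+\epsilon)$ yields the same contradiction.
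\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given $z_k$, apply Lemma \ref{lem:step} to $h_k(z_k,\cdot)$, $F_k(z_k,\cdot,\cdot)$, $\psi_k$ and $\epsilon_k$. Call the resulting state $z_{k+1}$ and the resulting set $B_k$. Then $S=\Theta\setminus\bigcup_{k<T}B_k$ satisfies \eqref{eq:main}. For $\theta^*\in S$, definition \eqref{eq:B} supplies the required regressor at every step.
\end{proof}

\subsection{Polynomial Models}

The \emph{model of degree $d$} is \eqref{eq:model} with $\psi$ listing all monomials of degrees $1,\dots,d$. Put
\[
D=\binom{N+d}{d}-1,\qquad \Lambda=\Lambda_{N,d}=\binom{N+d}{N+1}=\frac{d}{N+1}(D+1).
\]
In this subsection and the next, $\mu$ is the normalized Lebesgue measure, and $r$ is as in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:poly}
Consider a continuous tuner for the model of degree $d$, and let $0<p<(D-r)/\Lambda$. For almost every $\theta^*$ there are $c>0$ and a regressor sequence such that
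\[
|e_k|\ge c\,(k+1)^{-1/p}\qquad\text{for all }k\ge0.
\]
Consequently, every stable continuous tuner satisfies
\begin{equation}\label{eq:order}
r\ \ge\ D-2\Lambda=\Bigl(1-\frac{2d}{N+1}\Bigr)\binom{N+d}{d}-1.
\end{equation}
\end{theorem}

We estimate $\omega_r$ with interpolation determinants, in the manner of \cite{BP}. Inequalities of the type \eqref{eq:det} below are studied in \cite{Gress}; we prove the version that we need.

\begin{lemma}\label{lem:tube}
For $0<q<(D-r)/\Lambda$ there is $C=C(N,d,q)$ such that $\omega_r(\psi,\delta)\le C\delta^q$ for all $\delta>0$.
\end{lemma}

\begin{proof}
For compact $E\subset\Theta$ with $|E|>0$, let $W_{N,d}(E)$ be the largest absolute determinant obtained by evaluating all monomials of degree at most $d$, including $1$, at $D+1$ points of $E$. We claim that for every $\eta>0$,
\begin{equation}\label{eq:det}
W_{N,d}(E)\ge c(N,d,\eta)\,|E|^{\Lambda_{N,d}+\eta}.
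\end{equation}
We use induction on $N$, for all $d\ge0$. For $N=0$ the determinant is $1$.

Let $v=|E|$, let $E_t$ be the section of $E$ at $\theta_N=t$, and let $T_u=\{t:|E_t|\ge u\}$. Since
\[
v=\int_0^1|T_u|\,du\le\frac v2+\ln(2/v)\,\sup_u u|T_u|,
\]
some $u$ has $u|T_u|\ge v/(3\ln(2/v))$. Choose $t_0,\dots,t_d\in T_u$ greedily, with mutual distances at least $|T_u|/(d+1)$.

Write $\xi=(\theta_1,\dots,\theta_{N-1})$. The polynomials
\[
\xi^\alpha\prod_{i<j}(\theta_N-t_i),\qquad 0\le j\le d,\quad \deg\xi^\alpha\le d-j,
\]
arise from the monomials by a triangular change of basis with unit diagonal. Block $j$ has $n_j=\binom{N-1+d-j}{N-1}$ members and vanishes on the sections $t_i$ with $i<j$. In section $t_j$ choose $n_j$ points attaining $W_{N-1,d-j}(E_{t_j})$. The evaluation matrix is block triangular, so
\[
W_{N,d}(E)\ge\prod_{j=0}^d\Bigl(W_{N-1,d-j}(E_{t_j})\prod_{i<j}|t_j-t_i|^{n_j}\Bigr).
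\]
Both $\sum_j jn_j$ and $\sum_j\Lambda_{N-1,d-j}$ equal $\Lambda_{N,d}$. By induction the product is at least $c\,(u|T_u|)^{\Lambda_{N,d}+\eta/2}$. Absorbing the logarithm into $v^{\eta/2}$ proves \eqref{eq:det}.

Now let $E=\{\theta:\dist(\psi(\theta),A)\le\delta\}$ for an $r$-flat $A$. Each evaluation determinant equals, up to sign, the determinant of the $D$ vectors $\psi(\theta^i)-\psi(\theta^0)$. In orthonormal coordinates adapted to $A$, at least $D-r$ of their coordinates are bounded by $2\delta$, and the others by $2\sqrt D$. Thus $W_{N,d}(E)\le C\delta^{D-r}$. Comparison with \eqref{eq:det}, for $\eta=(D-r)/q-\Lambda$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Choose $p<q<(D-r)/\Lambda$ and $\epsilon_k=c(k+1)^{-1/p}$. Since $\sum_k(k+1)^{-q/p}<\infty$, Theorem \ref{thm:main} and Lemma \ref{lem:tube} give $|S|\ge1-Cc^q$, with $C$ independent of $c$. The union of these sets over $c=1,\frac12,\frac13,\dots$ has full measure. If \eqref{eq:order} fails, we may take $p=2$, and then $\sum_ke_k^2=\infty$.
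\end{proof}

\begin{remark}
For fixed $d$, \eqref{eq:lift} and \eqref{eq:order} show that the least number of states of a stable continuous CE tuner is $(1+o(1))N^d/d!$. Below the bound \eqref{eq:order}, failure occurs for almost every $\theta^*$, so a good initial estimate does not help. For $d=\lfloor N/2\rfloor$ the bound is at least $\binom{N+d}{d}/(N+1)-1$, which exceeds $2.5^N$ for large $N$.
\end{remark}

\subsection{Extension to General Smooth and Convex Parameterizations}

For an integer $s\ge1$, let $\mathcal F_s$ consist of the $C^\infty$ functions on $\Theta$ whose partial derivatives of orders $0,\dots,s$ are bounded by $1$ in absolute value. The tuner now receives a function $f_k=f(\phi_k,\cdot)\in\mathcal F_s$ in place of $\phi_k$, and $y_k=f_k(\theta^*)$. We require continuity only along finite-dimensional spaces of functions, so the tuner may use derivatives of any order. The case $s=2$ corresponds to the bounded Hessians assumed in \cite{MA}.

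\begin{theorem}\label{thm:smooth}
Let $0<p<N/s$. For every continuous tuner for $\mathcal F_s$ with finitely many states, and almost every $\theta^*$, some sequence $(f_k)$ gives $\sum_k|e_k|^p=\infty$. In particular, no such tuner is stable when $N>2s$. For $\mathcal F_1$, a stable one exists if and only if $N\le2$.
\end{theorem}

\begin{proof}
Fix a smooth function $b$ that equals $1$ on $[0,1]^N$ and is supported in $(-1,2)^N$. For a positive integer $q$, let
\[
\psi^q(\theta)=cq^{-s}\bigl(b(q\theta-i)\bigr)_{i\in\{-q,\dots,q-1\}^N}.
\]
At most $3^N$ of the supports meet at a point. So, for small $c=c(N,s)$, we have $\phi^T\psi^q\in\mathcal F_s$ whenever $\|\phi\|\le1$. Moreover $\|\psi^q(\theta)\|\ge cq^{-s}$, and $\psi^q(\theta)\perp\psi^q(\theta')$ when $\|\theta-\theta'\|_\infty\ge3/q$.

An $r$-flat lies in a linear space $V$ of dimension at most $r+1$. If $\psi^q(\theta)$ is within $cq^{-s}/2$ of the flat, then the unit vector along $\psi^q(\theta)$ has squared projection at least $3/4$ on $V$. At most $4(r+1)/3$ orthonormal vectors have this property. Taking a maximal $3/q$-separated set of such $\theta$ gives
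\[
\omega_r(\psi^q,cq^{-s}/2)\le\tfrac43(r+1)(3/q)^N.
\]
Apply Theorem \ref{thm:main} with
\[
q_k=\lceil M(k+1)^{1/(sp)}\rceil,\qquad \psi_k=\psi^{q_k},\qquad \epsilon_k=\frac{cq_k^{-s}}{4(r+1)}.
\]
Then $\sum_k\epsilon_k^p=\infty$, and $|S|\ge1-CM^{-N}$ because $N>sp$. Letting $M\to\infty$ proves the first claim.

For the last claim we use a space-filling curve, as in global optimization \cite{SS}. Let $\pi:[0,1]\to\Theta$ be onto and H\"older continuous with exponent $1/N$, and extend it by constants to $\R$. There is $K$ with $|f(\pi(\tau))-f(\pi(\tau'))|^N\le K|\tau-\tau'|$ for all $f\in\mathcal F_1$. Set
\[
\hat y_k=f_k(\pi(\tau_k)),\qquad \tau_{k+1}=\tau_k+|e_k|^N/K,\qquad\tau_0=0.
\]
If $\pi(\tau^*)=\theta^*$ with $\tau^*\in[0,1]$, induction gives $\tau_k\le\tau^*$. Thus $\sum_k|e_k|^N\le K$, which implies stability when $N\le2$.
\end{proof}

The last tuner shows that $e_k\to0$ can be achieved with a single state in any dimension. What requires many states is the summability exponent $2$. Convexity of the model in $\theta$, as opposed to convexity of the loss, does not change this.

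\begin{corollary}\label{cor:convex}
With six or more parameters, no continuous tuner with finitely many states is stable on the convex members of $\mathcal F_2$. For $d\ge2$, a continuous tuner that is stable on the convex members of the model of degree $d$ in $N+1$ parameters has at least $(D-2\Lambda)/2$ states, where $D$ and $\Lambda$ refer to $N$ parameters.
\end{corollary}

\begin{proof}
Let $f$ belong to the corresponding class in $N$ parameters, and put
\[
\tilde f(\xi,t)=c\bigl(f(\xi)+K(\|\xi\|^2-Nt)\bigr).
\]
For $K$ large and $c>0$ small, both independent of $f$, this is a member of the class in $N+1$ parameters that is convex on the cube. It equals $cf(\xi)$ at $t=\|\xi\|^2/N\in[0,1]$. Feeding $(\tilde f_k,cy_k)$ to the given tuner, and dividing its prediction by $c$, gives a stable continuous tuner for the original class with the same number of states. Now apply Theorems \ref{thm:smooth} and \ref{thm:poly}.
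\end{proof}

\subsection{A Converse at Fixed Tolerance}

We now show that flats are the right objects for every model \eqref{eq:model}. Let $\|\psi\|\le R$ and $1\le m\le D$. Cover $\psi(\Theta)$ by the $\epsilon/2$-neighborhoods of $\nu=\nu_{m-1}(\psi,\epsilon/2)$ flats, written as
\[
A_j=\{a_j+U_j\vartheta:\vartheta\in\R^{m-1}\},\qquad U_j^TU_j=I,\qquad U_j^Ta_j=0.
\]
Let $(a(\tau),U(\tau))$ equal $(a_j,U_j)$ on $[j-1,j-\frac12]$ for $j=1,\dots,\nu$. Interpolate linearly between these intervals and extend by constants. Algorithm \ref{alg} combines a prerouted search \cite{Mart} with the tuning of multiple linear models \cite{NB}. It is a continuous CE tuner with $m$ states.

\begin{algorithm}[H]
\caption{Switching Among Linearized Models}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} maps $a(\cdot)$, $U(\cdot)$, constants $\epsilon$, $R$; set $\tau_0=0$, $\vartheta_0=0$
\FOR{$k=0,1,2,\ldots$}
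\STATE Read $\phi_k$ and predict $\hat y_k=\phi_k^T(a(\tau_k)+U(\tau_k)\vartheta_k)$
\STATE Read $y_k$ and put $\bar e_k=\operatorname{sign}(e_k)\max\{|e_k|-\epsilon/2,0\}$
\STATE $\vartheta_{k+1}\leftarrow$ projection of $\vartheta_k-\bar e_kU(\tau_k)^T\phi_k$ on $\{\|\vartheta\|\le R\}$
\STATE $\tau_{k+1}\leftarrow\tau_k+\bar e_k^2/(40R^2)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:converse}
Let $\mathcal E_m(\epsilon)$ be the least worst-case number of steps with $|e_k|\ge\epsilon$, over continuous CE tuners with $m$ states. If $\delta=2(m+1)\epsilon\le R$, then
\[
\frac{\nu_m(\psi,2\delta)}{C_m\bigl(1+D\ln(3R/\delta)\bigr)}-1\ \le\ \mathcal E_m(\epsilon)\ \le\ \frac{160R^2}{\epsilon^2}\,\nu_{m-1}(\psi,\epsilon/2).
\]
\end{theorem}

\begin{proof}
Let $X$ be a maximal $\delta$-separated subset of $\psi(\Theta)$, so that $\#X\le(3R/\delta)^D$. For each nonempty $X'\subset X$, consider the largest fraction of $X'$ that lies within $\delta$ of one $m$-flat. Let $\omega$ be the minimum of these fractions. Choosing flats greedily covers $X$ with at most $(1+\ln\#X)/\omega$ neighborhoods of radius $\delta$, so this number bounds $\nu_m(\psi,2\delta)$. Let $\mu$ be uniform on a set consisting of one preimage of each point of a minimizing $X'$. Theorem \ref{thm:main} forces $T$ errors whenever $TC_m\omega<1$. This proves the lower bound.

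For the upper bound, run Algorithm \ref{alg}. Each flat of a minimal cover passes within $\epsilon/2\le R$ of $\psi(\Theta)$. Hence $\|a(\tau)\|\le2R$ and $|e_k|\le4R$, and $\tau_k$ grows by at most $0.4$ per step. Choose $j$ with $\dist(\psi(\theta^*),A_j)\le\epsilon/2$, and put $\vartheta^*=U_j^T\psi(\theta^*)$. While $\tau_k\in[j-1,j-\frac12]$, the number $\phi_k^TU_j(\vartheta_k-\vartheta^*)$ is within $\epsilon/2$ of $e_k$. Its product with $\bar e_k$ is then at least $\bar e_k^2$, which gives
\[
\|\vartheta_{k+1}-\vartheta^*\|^2\le\|\vartheta_k-\vartheta^*\|^2-\bar e_k^2.
\]
At such steps $V_k=\tau_k+\|\vartheta_k-\vartheta^*\|^2/(40R^2)$ does not increase. If $\tau_k$ ever reaches $j-1$, then $V_k\le j-1+0.4+0.1$ at the first such time. By induction $\tau_k\le j-\frac12$ for all $k$. Therefore $\sum_k\bar e_k^2\le40R^2\nu$, and each step with $|e_k|\ge\epsilon$ contributes at least $\epsilon^2/4$.
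\end{proof}

The factor $R^2/\epsilon^2$ is the usual bound on the number of errors of the gradient algorithm on a single linear model. Apart from this factor, one state, a logarithm and constants, no continuous CE tuner improves on piecewise linearization.

\section{Digital Tuners}\label{sec:dig}

The preceding results use continuity in the data, and the errors that they force can be small. We now drop continuity and force errors of constant size. A \emph{digital tuner with $M$ bits} has the form \eqref{eq:tuner}, with arbitrary Borel maps and a state set of at most $2^M$ elements. It reads each sample exactly, and its computation within a step is unlimited.

\begin{theorem}\label{thm:digital}
For every $d\ge2$ there is $c_d>0$ such that the following holds for all large $N$. For every digital tuner with at most $c_dN^d$ bits for the model of degree $d$, there are $\theta^*$ and regressors with
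\[
|e_k|\ge1/64\qquad\text{for all }0\le k<e^{c_dN}.
\]
In contrast, a digital tuner with $O(N^d\log N)$ bits makes only $O(N^d)$ such errors in total.
\end{theorem}

\subsection{Exact Inner Products}

Let $\gamma$ be the standard Gaussian measure on $\R^n$. We need a two-set Gaussian form of (P2). A reduction from two sets to one appears for codes in \cite{KL}. Our reduction uses a reverse hypercontractive inequality of the kind proved in \cite{MOS}.

\begin{lemma}\label{lem:two}
There is $c_0\in(0,1]$ such that the following holds for all large $n$. If $y\in[n/8,n/4]$, and Borel sets $E,B\subset\R^n$ satisfy $b^Tx\ne y$ for all $b\in E$ and $x\in B$, then $\gamma(E)\gamma(B)\le e^{-c_0n}$.
\end{lemma}

\begin{proof}
First let $\rho\in[0,1)$, and let $V$ be a Borel subset of the unit sphere of $\R^j$ with no pair of inner product $\rho$. Let $M$ be the largest multiple of $4$ below $j$. Consider the unit vectors
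\[
\bigl(\sqrt\rho,\ \sqrt{(1-\rho)/M}\,w,\ 0,\dots,0\bigr),\qquad w\in\{\pm1\}^M.
\]
Orthogonal $w,w'$ give inner product $\rho$. By (P2), every rotation of this configuration has at most $(2-c)^M$ points in $V$. Averaging over rotations shows that $V$ has measure $e^{-\Omega(j)}$, uniformly in $\rho$.

Next let $I$ be a uniformly random set of coordinates. Let $b$ and $x$ be standard Gaussian vectors that share a part $v$ on $I$ and have independent parts $b',x'$ outside $I$. For bounded measurable $f,g\ge0$,
\begin{equation}\label{eq:rev}
\E[f(b)^2g(x)^2]\ge(\E_\gamma f)^2(\E_\gamma g)^2.
\end{equation}
For $n=1$, normalize $\E_\gamma f=\E_\gamma g=1$. The left side is $\frac12\E_\gamma[f^2g^2]+\frac12\E_\gamma f^2\,\E_\gamma g^2$, and
\[
\E_\gamma[f^2g^2]\ge2\E_\gamma[fg]-1\ge1-\Var f-\Var g,\qquad
\E_\gamma f^2\,\E_\gamma g^2\ge1+\Var f+\Var g.
\]
The general case follows by integrating one coordinate at a time. In particular, $\gamma(E)^2\gamma(B)^2\le\Pr(b\in E,\,x\in B)$.

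By Chernoff bounds, outside an event of probability $e^{-\Omega(n)}$ we have $\#I\ge n/3$, $\|v\|^2>3n/8$ and $|b'^Tx'|\le n/8$. Condition on such values of $I$, $\|v\|$, $b'$ and $x'$. The direction of $v$ is uniform, and
\[
\rho=(y-b'^Tx')/\|v\|^2\in[0,1).
\]
Among the directions for which both $b\in E$ and $x\in B$, no two have inner product $\rho$. Otherwise, using one for $b$ and the other for $x$ would give $b^Tx=y$. The first paragraph now gives $\Pr(b\in E,\,x\in B)\le e^{-\Omega(n)}$.
\end{proof}

\subsection{Extension to Degree $d$}

Put
\[
n=\lfloor N/2\rfloor,\qquad \eta=c_0/8,\qquad \ell=\lfloor\eta^2n/(16d)\rfloor,\qquad P=\ell^{d-1},\qquad t=\lfloor\eta P/4\rfloor.
\]
For $u=(u_1,\dots,u_{d-1})$ with $u_i\in\{\pm1\}^\ell$, define the unit vector $\chi(u)=u_1\otimes\dots\otimes u_{d-1}/\sqrt P$. For uniform $u$ we have $\E\chi\chi^T=I/P$.

We identify a pair $(x,u)$, where $x\in\R^n$ and $\|x\|\le2\sqrt n$, with $\theta=(x/(2\sqrt n),u,0,\dots,0)\in\Theta$. In this section $\mu$ is the product of $\gamma$ and the uniform law of $u$, restricted to these pairs. Its total mass is at least $3/4$.

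Call $A\in\R^{n\times P}$ \emph{admissible} if $\|A\chi(u)\|^2\le(1+\eta)n$ for all $u$. Averaging over $u$ gives $\|A\|_F^2\le2nP$. Use the entries of $A/(2\sqrt{nP})$ as coefficients of the monomials that contain one variable from the $x$ block and one from each $u_i$. This defines a regressor $\phi_A$ with
\begin{equation}\label{eq:phiA}
\|\phi_A\|\le1,\qquad \phi_A^T\psi(\theta)=\frac{x^TA\chi(u)}{4n}.
\end{equation}
By (P4) and a union bound over $u$, a standard Gaussian matrix is admissible with probability at least $1/2$ for large $N$.

Fix $c_1=c_1(d)>0$ so small that, for large $N$, the number $\beta=e^{-c_1n}$ satisfies
\begin{equation}\label{eq:beta}
\beta/2>\max\{e^{-c_0n/2},\ e^{-\eta\ell/(32d)}\}.
\end{equation}

\begin{lemma}\label{lem:hit}
Let $B$ be a compact set of pairs with $\mu(B)\ge\beta$, and let $y\in\{n/8,n/4\}$. For large $N$, the probability that a standard Gaussian $A$ is admissible and satisfies $x^TA\chi(u)\ne y$ throughout $B$ is at most $2e^{-\eta^2nt/8}$.
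\end{lemma}

\begin{proof}
Let $B_u$ be the section of $B$ at $u$. The set $U=\{u:\gamma(B_u)\ge\beta/2\}$ has probability at least $\beta/2$. For $u\in U$, let $E_u=\{b:b^Tx\ne y\text{ for all }x\in B_u\}$. Lemma \ref{lem:two} and \eqref{eq:beta} give $\gamma(E_u)\le e^{-4\eta n}$.

Let $\Pi$ be an orthogonal projection in $\R^P$ of rank at most $t$. The function $u\mapsto\|\Pi\chi(u)\|$ has mean at most $\sqrt{t/P}\le\sqrt\eta/2$. On the solid cube it is convex in each entry and $\sqrt{d/\ell}$-Lipschitz. By (P3), it exceeds $\sqrt\eta$ with probability at most $e^{-\eta\ell/(32d)}<\beta/2$. We can therefore choose $u^1,\dots,u^t\in U$ successively so that the distance $s_j$ of $\chi(u^j)$ from the span of its predecessors satisfies $s_j^2\ge1-\eta$.

Put $b_j=A\chi(u^j)$. By Gram--Schmidt orthogonalization, $b_j$ equals $s_jg_j$ plus a linear function of $g_1,\dots,g_{j-1}$, where the $g_j\in\R^n$ are independent standard Gaussians. The density of $(b_1,\dots,b_t)$ relative to $\gamma^{\otimes t}$ is thus
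\[
\prod_{j=1}^t s_j^{-n}\exp\bigl(\tfrac12\|b_j\|^2-\tfrac12\|g_j\|^2\bigr).
\]
It is at most $e^{2\eta nt}$ wherever $\sum_j\|b_j\|^2\le(1+\eta)nt$ and $\sum_j\|g_j\|^2\ge(1-\eta)nt$. The event in the lemma implies the first of these inequalities, and also that $b_j\in E_{u^j}$ for all $j$. Using (P4) for the second inequality, we bound its probability by
\[
e^{2\eta nt}e^{-4\eta nt}+e^{-\eta^2nt/8}\le2e^{-\eta^2nt/8}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:digital}]
Fix a time and a current state. Define $B(z)$ by \eqref{eq:B} with $\epsilon=1/64$, restricted to the pairs $(x,u)$. Its complement is a projection of a Borel set, so $B(z)$ is $\mu$-measurable.

Suppose that $\mu(B(z))>\beta$ for every state $z$, and choose in each $B(z)$ a compact subset of measure at least $\beta$. Since $nt$ is of order $N^d$, for small $c_d$ and large $N$ we have
\[
2\cdot2^{c_dN^d}\cdot2e^{-\eta^2nt/8}<1/2.
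\]
By Lemma \ref{lem:hit} and \eqref{eq:phiA}, there is an admissible $A$ for which $\phi_A^T\psi$ takes both values $1/32$ and $1/16$ on every $B(z)$. One of these values, say $y$, differs from $h(\phi_A)$ by at least $1/64$. For $z=F(\phi_A,y)$, some $\theta\in B(z)$ has $\phi_A^T\psi(\theta)=y$, contrary to \eqref{eq:B}.

Hence some next state has $\mu(B(z))\le\beta$. Repeat this choice for $\lfloor1/(2\beta)\rfloor$ steps, as in the proof of Theorem \ref{thm:main}. Parameters of measure at least $1/4$ remain. Decreasing $c_d$ if necessary proves the first claim.

For the second claim, apply \eqref{eq:lift} only when $|e_k|\ge\epsilon=1/64$. After each update, clip the entries to $[-1,1]$ and round them to a grid in that interval with spacing $\epsilon^2/(8D)$. Clipping does not increase $V_k$, and rounding increases it by at most $\epsilon^2/2$. Since $V_0\le D$, there are at most $2D/\epsilon^2$ updates. The state takes $O(D\log D)$ bits.
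\end{proof}

\section{Numerical Examples}\label{sec:num}

The table compares the number of states of the HT, the number that \eqref{eq:order} requires of every stable continuous CE tuner, and the number used by \eqref{eq:lift}. Its entries are values of these formulas; no simulation is involved.

\begin{center}
\begin{tabular}{rr|rrr}
$d$ & $N$ & HT: $2N$ & Necessary: $D-2\Lambda$ & Sufficient: $D$\\ \hline
2 & 7 & 14 & 17 & 35\\
2 & 100 & 200 & 4\,946 & 5\,150\\
3 & 20 & 40 & 1\,264 & 1\,770\\
3 & 100 & 200 & 166\,344 & 176\,850
\end{tabular}
\end{center}

Already for a quadratic model with seven parameters, no choice of gains, continuous normalization or projection can make a tuner of the HT's order stable.

\section{Summary}

A small stable tuner exists for smooth convex losses, but this fact does not extend to nonlinear regression. For polynomial models of fixed degree, overparameterization is asymptotically optimal among continuous CE tuners, optimal within a factor of two among all continuous tuners, and optimal within a logarithm among digital tuners. For general smooth or convex parameterizations with enough parameters, no finite order suffices.

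These statements concern deterministic tuners and unrestricted regressors. They leave room for designs that exploit monotonicity or excitation. It remains open whether the factor of two can be removed, whether randomization helps, and whether $\mathcal F_s$ admits a stable finite-order tuner, continuous in both state and data, when $3\le N\le2s$.

\end{document}
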